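# The Cost of Hard Constraints in Multistage Nonlinear Model Predictive Control under Small Uncertainty: Matching Bounds, a Tree-Free Controller and the Role of Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistage nonlinear model predictive control (NMPC) enforces hard constraints on a scenario tree that grows exponentially with the horizon. Critical scenarios and sensitivities have been proposed as a replacement, which raises the question of what the full tree achieves. We answer this for smooth plants with independent zero-mean disturbances of small size $\varepsilon$. Policies are compared in a fixed neighborhood of a nominal solution that satisfies uniform second-order, strict complementarity, constraint qualification and stabilizability conditions.

Subtract from the optimal cost the nominal cost and the first-order cost of one critical scenario per active constraint. We prove that the remainder equals the value of a cone program of polynomial size, up to constant factors and $O(\varepsilon^2)$ per stage, uniformly in the horizon. Although the constraints are hard, this program charges only their standard deviations. An explicit controller without a tree attains the bound and is feasible on every scenario.

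For long-horizon operation at a steady state with right-invertible active constraints, the zeros of those constraints determine the remainder per stage. It is of order $\varepsilon$ if the disturbance excites a zero outside the unit circle. Otherwise it has an explicit fractional order if a zero on the circle is excited, and it is $O(\varepsilon^2)$ if none is. For a sampled double integrator the tree pays $\Theta(\varepsilon^{4/3})$, whereas every affine policy pays at least order $\varepsilon$.

**Keywords:** *Robust Nonlinear Model Predictive Control, Stochastic Programming, Sensitivity, Back-off, Performance Limits*

## 1. Introduction

Process plants are often most profitable when they operate on their constraints. Under uncertainty the controller must back off from these constraints, and this is costly. Feedback min-max MPC [13] and multistage NMPC [8] reduce the back-off by optimizing over all future recourse actions on a scenario tree. The size of that tree is exponential in the horizon and in the number of uncertain parameters.

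Building on [2], Thombre, Yu, Jäschke and Biegler [16] proposed to retain a few critical scenarios and to represent the others by sensitivities of the nominal problem. Their analysis places the resulting solution within $O(\varepsilon)$ of the ideal multistage solution, where $\varepsilon$ is the size of the uncertainty. The nominal solution satisfies the same estimate, so the estimate does not identify the value of the tree. Three questions remain. What does the full tree cost over a long horizon? When do critical scenarios account for that cost? When they do not, can the remainder be attained without a tree?

Earlier work addresses related questions. Pricing back-offs with Lagrange multipliers goes back at least to [12]. Nominal MPC is suboptimal by only $O(\varepsilon^4)$ for smooth unconstrained problems with a fixed horizon [10]. Truncation errors decay exponentially for linear-quadratic problems without inequalities [15]. Affine disturbance feedback [1, 7] handles hard constraints by adding up the worst-case effects of all past disturbances. Its loss can be estimated for a given instance with dual decision rules [6], and nonlinear blends of linear controllers can improve on it [17]. Unstable zeros are known to limit quadratic regulation performance [14]. These results do not give matching bounds on the cost of hard constraints over all causal policies.

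In this study we obtain such bounds. We assume small independent zero-mean disturbances, and consider policies that stay near a uniformly regular nominal solution (Assumption 1). The nominal trajectory and its active set may vary in time. We call the cost beyond the nominal and critical-scenario terms the *excess cost*.

- **Matching bounds (Theorem 1).** Up to constant factors and $O(\varepsilon^2)$ per stage, the optimal excess cost is the value of a cone program in the sensitivities. The constants do not depend on the horizon or on the number of scenarios.
- **A tree-free controller (Algorithm 1).** The upper bound is attained by sensitivities together with one scalar back-off that adapts to the observed disturbances. All constraints of the nonlinear plant hold on all scenarios.
- **A classification (Theorem 2).** At a steady state with right-invertible active constraints, their zeros determine the order of the long-run excess cost. Critical scenarios give the exact first-order cost if and only if no zero outside the unit circle is excited. For linear plants in the marginal case, affine recourse is worse than the tree by a power of $\varepsilon$.

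Back-offs proportional to a standard deviation, and their optimization by reweighted Riccati recursions, appear in [11]; see also [7]. The new point is that such a program describes the *hard-constrained* tree from both sides. Our controller also uses the ancillary feedback of tube MPC [9], and a reset related to the blending in [17]. The lower bound uses a dual policy, as in [6], but the policy is nonlinear: a stopping rule keeps its multipliers bounded on every scenario.

Section 2 formulates the problem, and Section 3 presents the controller. Section 4 proves the results. Section 5 contains two analytical case studies, and Section 6 concludes.

## 2. Background development

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|y\|=(\mathbb E|y|^2)^{1/2}$. Vector inequalities and maxima are componentwise.

### 2.1. Ideal multistage NMPC

Let $z_t=(x_t,u_t)$ collect the states and controls at stages $t=0,\dots,N$, measured as deviations from a nominal solution. The uncertainty is $\varepsilon d_t$. The $d_t$ are independent and identically distributed with finite support $\mathbb M$, and

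$$\mathbb E d_t=0,\qquad \mathbb E d_td_t^T=I.$$

The usual {max, nominal, min} tree with independent parameters has this form after centering and scaling.

A *policy* $\pi$ chooses $u_t$ as a function of $d_0,\dots,d_{t-1}$. This expresses non-anticipativity. The fully branched problem is

$$
\begin{aligned}
\min_\pi\quad & J(\pi)=\mathbb E\sum_{t=0}^N\varphi_t(z_t)\\
\text{s.t.}\quad & x_0=0,\qquad x_{t+1}=f_t(z_t,\varepsilon d_t),\\
& g_t(z_t,\varepsilon\delta)\le0\quad\forall\,\delta\in\mathbb M^\ell,\qquad |z_t|\le r,
\end{aligned}\tag{1}
$$

with the constraints imposed at every node. We set $f_N\equiv0$. A terminal cost is included by giving stage $N$ a dummy control with cost $|u_N|^2$.

The argument $\delta$ stands for $(d_t,\dots,d_{t+\ell-1})$. It allows each inequality to be written at the last stage whose control can influence it. For example, substituting the dynamics turns a bound on $x_{t+1}$ into an inequality in $(z_t,\varepsilon d_t)$.

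The radius $r$ localizes the nonconvex problem and does not shrink with $\varepsilon$ or $N$. Any causal controller that respects the constraints in (1) defines a feasible policy, including one that reoptimizes at every step.

### 2.2. Standard NMPC and critical scenarios

Standard NMPC is the case $\varepsilon=0$, with solution $z=0$ and cost $J_0=\sum_t\varphi_t(0)$. Thus $f_t(0,0)=0$. Let $g_t^a$ contain the components of $g_t$ that vanish at the origin. Writing $w$ for the uncertainty argument, define the Jacobians at the origin

$$D_t=[A_t\ \ B_t]=\partial_zf_t,\qquad E_t=\partial_wf_t,\qquad G_t=\partial_zg_t^a.$$

The *critical scenario* of an active constraint maximizes its linearization over the disturbances to which no control can respond. The corresponding back-off is $\varepsilon b_t$, where

$$b_t=\max_{\delta\in\mathbb M^\ell}\partial_wg_t^a(0,0)\,\delta.\tag{2}$$

For a product set $\mathbb M$, the maximizers follow from the signs of the derivatives, as in the selection rule of [16].

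### 2.3. Regularity and excess cost

**Assumption 1.** *There is an integer $L\ge2$ that bounds $\ell$, the stage dimensions and $|d|$ for $d\in\mathbb M$, and the following hold with $\rho=1-1/L$.*

*(a) On the ball of radius $1/L$, the functions $f_t,g_t,\varphi_t$ are $C^3$, with derivatives of orders one to three bounded by $L$.*

*(b) Inactive components of $g_t(0,0)$ are at most $-1/L$. There are multipliers $p_t$ with $|p_t|\le L$, and $\lambda_t$ with entries in $[1/L,L]$, such that the origin is a stationary point of*

$$\mathcal L_t(z)=\varphi_t(z)+p_{t+1}^Tf_t(z,0)-p_t^Tx+\lambda_t^Tg_t^a(z,0).$$

*(c) With $H_t=\nabla^2\mathcal L_t(0)$, every sequence with $x_0=x_{N+1}=0$ satisfies*

$$\sum_t\Big(z_t^TH_tz_t+L|x_{t+1}-D_tz_t|^2+L|G_tz_t|^2\Big)\ge\frac1L\sum_t|z_t|^2.\tag{3}$$

*(d) There are gains $K_t^s$, with $|K_t^s|\le L$, such that every product of $k$ consecutive matrices $A_t+B_tK_t^s$ has norm at most $L\rho^k$.*

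*(e) The system $x_0=0$, $x_{t+1}=D_tz_t$ has solutions $z^b$ and $z^1$, bounded by $L$ at each stage, with $G_tz_t^b=-b_t$ and $G_tz_t^1\le-\mathbf 1$.*

For a single smooth problem, some $L$ exists under the usual hypotheses of NLP sensitivity. Strict complementarity gives (b). Second-order sufficiency gives (c), which is its augmented Lagrangian form. The linear independence constraint qualification (LICQ) gives (e), and (d) is automatic on a finite horizon. Our constants will depend on the problem only through $L$.

**Definition 1.** *(Excess cost) With $\kappa=\sum_t\lambda_t^Tb_t$, let*

$$\Delta(\pi)=J(\pi)-J_0-\varepsilon\kappa,\qquad \Delta^*=\min_{\pi\text{ feasible}}\Delta(\pi).\tag{4}$$

The term $\varepsilon\kappa$ is the first-order cost of tightening each active constraint by its critical scenario.

## 3. Sensitivity-assisted control with an adaptive back-off

### 3.1. Computing the sensitivities

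A *linear response* is a family of matrices $Z_{t,i}$, $0\le i<t\le N$, whose state rows $X_{t,i}$ satisfy

$$X_{i+1,i}=E_i,\qquad X_{t+1,i}=D_tZ_{t,i}.\tag{5}$$

It generates the process $\zeta_t=\varepsilon\sum_{i<t}Z_{t,i}d_i$, whose state part we denote by $\xi_t$. Define

$$\Phi=\min_{Z\text{ satisfying (5)}}\ \sum_{t=0}^N(\beta_t+v_t^2),\qquad \beta_t=\big(\varepsilon^4+\|G_t\zeta_t\|^2\big)^{1/2},\quad v_t=\|\zeta_t\|.\tag{6}$$

Since $\|Y\zeta_t\|^2=\varepsilon^2\sum_i|YZ_{t,i}|^2$ for any matrix $Y$, this is a second-order cone program with $O(N^2)$ matrix variables. Its size does not involve $|\mathbb M|$. The objective is coercive, so the minimum is attained, and $\Phi\ge(N+1)\varepsilon^2$.

**Lemma 1.** *(Riccati form) Take a minimizer of (6) and set $Q_t=2I+G_t^TG_t/\beta_t$. Let $K_t$ and $P_t$ be the Riccati gains and cost matrices for the dynamics $D_t$ and stage costs $z^TQ_tz$, with $P_{N+1}=0$. Put*

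$$T_t=\begin{bmatrix}I\\K_t\end{bmatrix},\qquad F_t=D_tT_t,\qquad F_{\tau,t}=F_{\tau-1}\cdots F_t,\qquad F_{t,t}=I.$$

*Then $Z_{t,i}=T_tF_{t,i+1}E_i$. Moreover, for all $z=(x,u)$ and $\xi$,*

$$z^TQ_tT_t\xi+(D_tz)^TP_{t+1}F_t\xi=x^TP_t\xi,\tag{7}$$

*and*

$$\varepsilon^2\sum_t\operatorname{tr}(E_t^TP_{t+1}E_t)\ge\Phi-(N+1)\varepsilon^2.\tag{8}$$

*Proof.* Freeze the $\beta_t$ at the minimizer. The inequality $\sqrt y\le(\beta_t+y/\beta_t)/2$ bounds the objective by a constant plus $\frac12\sum_t\mathbb E\zeta_t^TQ_t\zeta_t$, with equality at the minimizer. The minimizer therefore also minimizes this strictly convex quadratic, and so it is the Riccati response.

The Riccati equations state that $(Q_t+D_t^TP_{t+1}D_t)T_t$ has state block $P_t$ and control block zero. This is (7). The left side of (8) is the optimal linear-quadratic cost

$$\sum_t\mathbb E\zeta_t^TQ_t\zeta_t=\sum_t\big(2v_t^2+\beta_t-\varepsilon^4/\beta_t\big),$$

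and $\beta_t\ge\varepsilon^2$. ■

Until the end of Section 4.3, $Z,\zeta,\xi,\beta,v$ refer to this minimizer.

### 3.2. Selecting the back-off

The worst case of $G_t\zeta_t$ can be much larger than its standard deviation. This happens only when many disturbances accumulate, and that takes time. A margin that is usually small can therefore grow when it is needed.

Fix a tuning constant $\gamma\ge2L$, and set $\theta=1/\gamma$ and $\eta=r/\gamma^2$. The controller runs a copy of the linear response, which it resets when it becomes large:

$$
\bar\xi_t=\begin{cases}\tilde\xi_t,&|T_t\tilde\xi_t|\le\eta,\\0,&\text{otherwise,}\end{cases}\qquad
\tilde\xi_{t+1}=F_t\bar\xi_t+\varepsilon E_td_t,\qquad\tilde\xi_0=0.\tag{9}
$$

Write $\tilde\zeta_t=T_t\tilde\xi_t$ and $\bar\zeta_t=T_t\bar\xi_t$. For $t\le\tau\le N$ and a matrix $Y$, the quantity

$$[Y]_{\tau|t}=|YT_\tau F_{\tau,t}\tilde\xi_t|+\varepsilon L\sum_{i=t}^{\tau-1}|YZ_{\tau,i}|\tag{10}$$

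bounds $|Y\tilde\zeta_\tau|$ over all scenarios leaving the current node. With $\nu_{-1}=0$, the back-off $\nu_t$ is given by

$$
\begin{aligned}
m_{\tau|t}&=\min\big\{\eta,\ [G_\tau]_{\tau|t}+[I]_{\tau|t}^2/\eta+\varepsilon^2\big\},\\
\nu_t&=\max\Big\{(1-\theta)\nu_{t-1},\ \max_{\tau\ge t}\,(1-\theta)^{\tau-t}m_{\tau|t}\Big\}.
\end{aligned}\tag{11}
$$

### 3.3. Overall algorithm

The reference $z_t^r=(x_t^r,u_t^r)$ and the applied control are

$$z_t^r=\varepsilon z_t^b+\bar\zeta_t+\gamma\nu_tz_t^1,\qquad u_t=u_t^r+K_t^s(x_t-x_t^r).\tag{12}$$

The three terms of the reference are the critical-scenario correction, the sensitivity step and the adaptive back-off.

> **Algorithm 1.**
>
> *Given:* the nominal solution, and $K^s,z^b,z^1$ from Assumption 1.
>
> Solve (6) and compute the gains of Lemma 1. Then, for $t=0,\dots,N$:
>
> 1. Apply the reset test in (9).
> 2. Compute $\nu_t$ from (10) and (11).
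> 3. Apply the control (12).
> 4. Observe $d_t$ and compute $\tilde\xi_{t+1}$.

When $\varepsilon\le\eta\le1$, we have $\varepsilon^2\le m_{\tau|t}\le1$. Only stages with $\tau-t\le2\gamma\ln(1/\varepsilon)$ can then affect (11). The online work is thus a linear prediction of logarithmic length, with no branching.

## 4. Performance properties

In Sections 4.1–4.4, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $L$. Their values may change between occurrences.

**Theorem 1.** *(Cost of the full tree) There are $r_0\in(0,1]$ and $\gamma\ge2L$, depending only on $L$, with the following property. Suppose Assumption 1 holds, $N\ge1$, $0<r\le r_0$ and $0<\varepsilon\le r/\gamma^2$. Then the policy $\pi_A$ of Algorithm 1 is feasible for (1), and*

$$c\,\Phi-CN\varepsilon^2\ \le\ \Delta^*\ \le\ \Delta(\pi_A)\ \le\ \frac Cr\,\Phi.\tag{13}$$

### 4.1. Preliminaries

Define the slack of the active constraints by $s_t=-\max_\delta g_t^a(z_t,\varepsilon\delta)$. For $|z_t|\le r$ and $\varepsilon\le r\le r_0$, with $r_0$ small, Taylor's theorem gives

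$$
\begin{aligned}
x_{t+1}&=D_tz_t+\varepsilon E_td_t+e_t,\qquad |e_t|\le C(|z_t|^2+\varepsilon^2),\\
G_tz_t&=-s_t-\varepsilon b_t+O(|z_t|^2+\varepsilon^2).
\end{aligned}\tag{14}
$$

These expansions do not require $s_t\ge0$.

**Lemma 2.** *(Cost of a policy) Let $r_0$ be sufficiently small and $\varepsilon\le r\le r_0$. For a feasible policy, put $\Psi=\sum_t\mathbb E(|s_t|+|z_t|^2)$. Then*

$$c\Psi-CN\varepsilon^2\le\Delta(\pi)\le C\Psi+CN\varepsilon^2.\tag{15}$$

*Proof.* Since $d_t$ has mean zero and is independent of $z_t$, we have $\mathbb Ex_{t+1}=\mathbb Ef_t(z_t,0)+O(\varepsilon^2)$. The terms containing $p_t$ in $\sum_t\mathbb E\mathcal L_t(z_t)$ therefore sum to $O(N\varepsilon^2)$. Also,

$$g_t^a(z_t,0)=-s_t-\varepsilon b_t+O(\varepsilon|z_t|+\varepsilon^2).$$

Expanding $\mathcal L_t$ at its stationary point yields

$$\Delta(\pi)=\sum_t\mathbb E\Big[\lambda_t^Ts_t+\tfrac12z_t^TH_tz_t+O(|z_t|^3+\varepsilon|z_t|+\varepsilon^2)\Big].$$

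This gives the upper bound. For the lower bound, apply (3) to each scenario and use (14):

$$\sum_tz_t^TH_tz_t\ge\sum_t\Big[|z_t|^2/L-C(|s_t|^2+|z_t|^4+\varepsilon^2)\Big].$$

Feasibility gives $s_t\ge0$, so $\lambda_t^Ts_t\ge|s_t|/L$. Since $|s_t|\le Cr$ and $|z_t|\le r$, the terms $|s_t|^2$, $|z_t|^3$ and $|z_t|^4$ are absorbed when $r_0$ is small. Young's inequality handles $\varepsilon|z_t|$. ■

### 4.2. Robust feasibility and cost of Algorithm 1

*Proof of feasibility and of the upper bound in Theorem 1.* In Steps 1 and 2, the constants do not depend on $\gamma$ or $r$.

*Step 1: the back-off varies slowly and dominates the errors.* For $\tau>t$, (9) gives

$$T_\tau F_{\tau,t+1}\tilde\xi_{t+1}=T_\tau F_{\tau,t}\bar\xi_t+\varepsilon Z_{\tau,t}d_t.$$

As $\bar\xi_t$ is either $\tilde\xi_t$ or zero, $[Y]_{\tau|t+1}\le[Y]_{\tau|t}$. Hence $m_{\tau|t+1}\le m_{\tau|t}$, and (11) implies

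$$\varepsilon^2\le\nu_t\le\eta,\qquad(1-\theta)\nu_t\le\nu_{t+1}\le\frac{\nu_t}{1-\theta}.\tag{16}$$

We also have

$$|G_t\bar\zeta_t|+|\bar\zeta_t|^2+|\tilde\xi_t-\bar\xi_t|+\varepsilon^2\le Cm_{t|t}\le C\nu_t.\tag{17}$$

To verify this, compare the left side with both entries of the minimum defining $m_{t|t}$. It is at most $C\eta$, because $|\bar\zeta_t|\le\eta$ and $|\tilde\xi_{t+1}|\le|D_t\bar\zeta_t|+C\varepsilon\le C\eta$ at all stages. Without a reset, it is at most $|G_t\tilde\zeta_t|+|\tilde\zeta_t|^2/\eta+\varepsilon^2$, since $\eta\le1$. With a reset the same bound holds, since then $\bar\zeta_t=0$ and $|\tilde\xi_t|\le|\tilde\zeta_t|\le|\tilde\zeta_t|^2/\eta$.

*Step 2: feasibility.* The tracking error $x_t^e=x_t-x_t^r$ starts at zero. While $|z_t|\le r$, equations (12) and (14) give

$$x_{t+1}^e=(A_t+B_tK_t^s)x_t^e+(\tilde\xi_{t+1}-\bar\xi_{t+1})+\gamma(\nu_t-\nu_{t+1})x_{t+1}^1+e_t.\tag{18}$$

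Suppose inductively that $|x_i^e|\le\gamma\nu_i$ for $i\le t$. Then $|z_i|\le C\gamma\eta=Cr/\gamma$, which is at most $r$ for large $\gamma$. Since $\gamma^2\nu_i\le r\le1$, (17) also gives

$$|z_i|^2\le C(\varepsilon^2+|\bar\zeta_i|^2+\gamma^2\nu_i^2)\le C\nu_i.\tag{19}$$

By (16), $\gamma|\nu_i-\nu_{i+1}|\le2\nu_i$ and $\nu_{i+1}\le2\nu_i$. Each of the last three terms of (18) at stage $i$ is therefore $O(\nu_i)$. Assumption 1(d), (16) and the inequality $\rho/(1-\theta)\le1-1/(2L)$ now give

$$|x_{t+1}^e|\le C\sum_{i\le t}\rho^{t-i}\nu_i\le C_1\nu_{t+1}.$$

The constant $C_1$ does not depend on $\gamma$, so choosing $\gamma\ge C_1$ closes the induction.

Substitute (12) into the second line of (14). The terms containing $b_t$ cancel. By (17), (19) and $|x_t^e|\le C_1\nu_t$,

$$s_t=-\gamma\nu_tG_tz_t^1+O(\nu_t)\ge(\gamma-C_2)\nu_t\mathbf 1.\tag{20}$$

Choose $\gamma\ge C_2$ as well. The active constraints then hold on every scenario. The inactive ones are at most $-1/L+Cr$, which is negative for small $r_0$. This fixes $\gamma$ in terms of $L$.

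*Step 3: cost.* A reset can only reduce a second-moment matrix. Induction in (9) therefore gives $\mathbb E\tilde\xi_t\tilde\xi_t^T\preceq\mathbb E\xi_t\xi_t^T$. Consequently the first term of (10) has mean square at most $\|Y\zeta_\tau\|^2$. By Cauchy–Schwarz, the square of the second term is at most $L^2(\tau-t)\|Y\zeta_\tau\|^2$. Thus

$$\mathbb Em_{\tau|t}\le C(1+\tau-t)(\beta_\tau+v_\tau^2/\eta).$$

Replacing the maxima in (11) by sums,

$$\sum_t\mathbb E\nu_t\le\frac1\theta\sum_t\sum_{\tau\ge t}(1-\theta)^{\tau-t}\,\mathbb Em_{\tau|t}\le\frac{C\Phi}{\theta^3\eta}.$$

By (19) and the equality in (20), $\Psi\le C\gamma\sum_t\mathbb E\nu_t\le C\Phi/r$. Lemma 2 and $N\varepsilon^2\le\Phi$ complete the proof. ■

This argument does not use the optimality of the gains $K_t$. For any other gains, feasibility still holds, and so does the upper bound with $\Phi$ replaced by their objective value in (6).

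### 4.3. Lower bound for ideal multistage NMPC

The natural multipliers for (6) are $G_t\zeta_t/\beta_t$. They have bounded variance, but they can be very large on rare scenarios. They cannot be paired with the slack of an arbitrary policy, because the cost controls only its mean. We therefore construct bounded multipliers that retain half of the dual value (8).

*Proof of the lower bound in Theorem 1.*

*Step 1: a stopping rule.* Write $\xi_t=\Gamma_t(d_0,\dots,d_{t-1})$, where $\Gamma_{t+1}=[F_t\Gamma_t\ \ \varepsilon E_t]$. Let $\Pi_t$ be the orthogonal projection onto the row space of $\Gamma_t$. Its rank is at most the state dimension $n_x$. Starting from $y_0=0$, define

$$\chi_t=\mathbf 1\{|y_t|^2\le2n_x\},\qquad y_t=\Pi_t(\chi_0d_0,\dots,\chi_{t-1}d_{t-1}),\qquad\hat\xi_t=\Gamma_ty_t.$$

Then $\chi_t$ depends only on $d_0,\dots,d_{t-1}$, and

$$\hat\xi_0=0,\qquad\hat\xi_{t+1}=F_t\hat\xi_t+\varepsilon\chi_tE_td_t,\qquad\mathbb E\hat\xi_t=0.\tag{21}$$

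The vectors $\chi_id_i$ are martingale differences, so their joint covariance is at most $I$. Hence $\mathbb E|y_t|^2\le n_x$, and Markov's inequality gives

$$\mathbb E\chi_t\ge\tfrac12.\tag{22}$$

The vector $y_{t+1}$ is the least-norm solution of $\Gamma_{t+1}y=\hat\xi_{t+1}$. Since $(y_t,\chi_td_t)$ is another solution, $|y_{t+1}|^2\le|y_t|^2+\chi_tL^2$. The norm cannot increase when $\chi_t=0$. It follows that $|y_t|^2\le2n_x+L^2$ on every scenario.

For $\tau\ge t$, put $\hat\zeta_{\tau|t}=T_\tau F_{\tau,t}\hat\xi_t=T_\tau\Gamma_\tau(y_t,0)$. Because $|T_\tau\Gamma_\tau|=v_\tau$ and $|G_\tau T_\tau\Gamma_\tau|\le\beta_\tau$, we obtain

$$|\hat\zeta_{\tau|t}|\le Cv_\tau,\qquad|G_\tau\hat\zeta_{\tau|t}|\le C\beta_\tau,\qquad|Q_\tau\hat\zeta_{\tau|t}|\le C(1+v_\tau).\tag{23}$$

*Step 2: a bound on the costate.* Fix a unit vector $x$. Let $z'_\tau$, $\tau\ge t$, be the linearized trajectory from state $x$ under the gains $K^s$. Telescoping (7) gives

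$$x^TP_t\hat\xi_t=\sum_{\tau\ge t}(z'_\tau)^TQ_\tau\hat\zeta_{\tau|t}.$$

Put $\bar v_t=\sum_{\tau\ge t}\rho^{\tau-t}v_\tau$. Assumption 1(d), (23) and Young's convolution inequality yield

$$|P_t\hat\xi_t|\le C(1+\bar v_t),\qquad\sum_t\bar v_t^2\le L^2\sum_tv_t^2\le L^2\Phi.\tag{24}$$

*Step 3: pairing with a policy.* Let $z_t$ be the trajectory of any feasible policy. By (7), (14) and (21),

$$
\begin{aligned}
\mathbb E\big[x_{t+1}^TP_{t+1}\hat\xi_{t+1}-x_t^TP_t\hat\xi_t\big]
={}&\varepsilon^2\,\mathbb E\chi_t\operatorname{tr}(E_t^TP_{t+1}E_t)\\
&-\mathbb E\big[z_t^TQ_t\hat\zeta_{t|t}\big]+\mathbb E\big[e_t^TP_{t+1}\hat\xi_{t+1}\big].
\end{aligned}
$$

Non-anticipativity is used here to eliminate the terms linear in $d_t$. The left sides sum to zero, and the traces are nonnegative. By (8) and (22),

$$\tfrac12\big(\Phi-(N+1)\varepsilon^2\big)\le\sum_t\mathbb E\Big[2z_t^T\hat\zeta_{t|t}+(G_tz_t)^T\mu_t-e_t^TP_{t+1}\hat\xi_{t+1}\Big],\tag{25}$$

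where $\mu_t=G_t\hat\zeta_{t|t}/\beta_t$.

We have $|\mu_t|\le C$ and $\mathbb E\mu_t=0$. The deterministic term $\varepsilon b_t$ in (14) therefore contributes nothing, and

$$\mathbb E(G_tz_t)^T\mu_t\le C\,\mathbb E(|s_t|+|z_t|^2+\varepsilon^2).$$

Set $W=\Psi+N\varepsilon^2$. Use (23), (24) and $|e_t|\le C(|z_t|^2+\varepsilon^2)\le C(|z_t|+\varepsilon)$. The right side of (25) is then at most

$$CW+C\sum_t(\|z_t\|+\varepsilon)(v_t+\bar v_{t+1})\le CW+C\sqrt{W\Phi}.$$

It follows that $\Phi\le CW$. Lemma 2 gives $\Delta(\pi)\ge c\Phi-CN\varepsilon^2$. ■

### 4.4. Lower bound for affine recourse

For affine policies, the sum of the absolute sensitivities takes the place of the standard deviation. Define

$$\Phi_1=\min_{Z\text{ satisfying (5)}}\ \sum_t\sum_{i<t}\big(\varepsilon|G_tZ_{t,i}|+\varepsilon^2|Z_{t,i}|^2\big).$$

**Proposition 1.** *(Affine recourse) Under the hypotheses of Theorem 1, suppose that $f_t$ and $g_t$ are affine. Every feasible policy that is affine in the past disturbances satisfies $\Delta(\pi)\ge c\Phi_1-CN\varepsilon^2$.*

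*Proof.* Such a policy has $z_t=\mathbb Ez_t+\varepsilon\sum_iZ_{t,i}d_i$ for a linear response $Z$, and

$$s_t=\mathbb Es_t-\varepsilon\sum_iG_tZ_{t,i}d_i.$$

For a vector $a$, let $M=\max_{d\in\mathbb M}a^Td$. Taking the expectation of $(M-a^Td)(a^Td+L|a|)\ge0$ gives $M\ge|a|/L$.

Each component of $s_t$ is nonnegative on all scenarios, and the $d_i$ can be chosen separately. Hence $\mathbb E|s_t|\ge c\varepsilon\sum_i|G_tZ_{t,i}|$. Also $\mathbb E|z_t|^2\ge\varepsilon^2\sum_i|Z_{t,i}|^2$. Thus $\Psi\ge c\Phi_1$, and Lemma 2 applies. ■

This bound concerns affine policies themselves. Reoptimizing an affine policy at every step produces a nonlinear policy, which Proposition 1 does not cover.

### 4.5. Operation at a steady state

**Assumption 2.** *A family of problems with $N\to\infty$ satisfies Assumption 1 with a common $L$. For $L\le t\le N-L$, the Jacobians equal fixed matrices $A,B,E,G$, and $(A,B)$ is stabilizable. Writing $G=[G_x\ \ G_u]$, the matrix*

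$$\mathcal P(q)=\begin{bmatrix}I-qA&-qB\\G_x&G_u\end{bmatrix}$$

*has full row rank for some $q$.*

The rank condition is right invertibility of the active constraints. It follows from LICQ for the steady-state problem, which is the case $q=1$. The first and last stages may differ from the rest, which allows for start-up and shutdown.

By the Smith normal form [4], there are real polynomial matrices $U,V$ with polynomial inverses such that

$$U\mathcal PV=[\operatorname{diag}(\sigma_j)\ \ 0],$$

where the $\sigma_j$ are nonzero polynomials. Let $h_j$ be row $j$ of $U\begin{bmatrix}E\\0\end{bmatrix}$.

**Definition 2.** *(Excited zero) Suppose that, for some $j$, the number $\omega$ is a root of $\sigma_j$ of multiplicity $n$ and a pole of $h_j/\sigma_j$ of order $k\ge1$. Then $1/\omega$ is an excited zero of type $(n,k)$. It is unstable if $|\omega|<1$, marginal if $|\omega|=1$, and stable otherwise.*

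Necessarily $k\le n$. The case $\omega=0$ is a zero at infinity, which represents a delay not already included in (2). Unstable zeros occur in ordinary process models. For example, the quadruple tank with the valve settings used in [16] has one between the pumps and the two lower levels [3].

Below, constants may also depend on $A,B,E,G$ and $r$. The symbol $\asymp$ denotes two-sided bounds with such constants.

**Theorem 2.** *(Classification by zeros) Suppose Assumption 2 holds, and fix $0<r\le r_0$. For all sufficiently small $\varepsilon$ and all $N\ge N_0(\varepsilon)$, the following hold.*

*(i) If every excited zero is stable, then $|\Delta^*|/N\le C\varepsilon^2$.*

*(ii) If some excited zero is marginal and none is unstable, then*

$$\frac{\Delta^*}N\asymp\varepsilon^\alpha,\qquad\alpha=\min\frac{4n}{2n+2k-1}\in(1,2),$$

*where the minimum runs over the types of the marginal excited zeros.*

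*(iii) If some excited zero is unstable, then $\Delta^*/N\asymp\varepsilon$.*

*The same estimates hold for $\Delta(\pi_A)$. In case (ii), if $f_t$ and $g_t$ are affine, every feasible affine policy satisfies*

$$\frac{\Delta(\pi)}N\ge c\,\varepsilon^{\alpha'},\qquad\alpha'=\min\frac{2n-1}{n+k-1}<\alpha,$$

*with the minimum over the same types.*

*Proof.* Identify a sequence $(Z_l)_{l\ge0}$ with the series $\sum_lZ_lq^l$, and write $|Z|_p$ for its $\ell^p$ norm. Call $Z\in\ell^2$ a *stationary response* if its state rows satisfy $X_0=E$ and $X_{l+1}=[A\ \ B]Z_l$. For $p=1,2$, let

$$\phi_p=\inf\big\{\varepsilon|GZ|_p+\varepsilon^2|Z|_2^2:\ Z\text{ is a stationary response}\big\}.$$

*Step 1: reduction to stationary responses.* For fixed $\varepsilon$ and $N\to\infty$, we claim

$$\phi_2\le\liminf\frac\Phi N\le\limsup\frac\Phi N\le\phi_2+\varepsilon^2,\qquad\liminf\frac{\Phi_1}N\ge\phi_1.\tag{26}$$

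For the upper bound, take a stationary response and set $Z_{t,i}=Z_{t-i-1}$ for $L\le i<t\le N-L$. Use the gains $K^s$ for all other entries. Those entries contribute $O(1)$ as $N\to\infty$.

For either lower bound, take a finite-horizon minimizer and form the averages

$$\bar Z_l=\frac1N\sum_{t=L+1+l}^{N-L}Z_{t,t-1-l}.$$

Comparison with the gains $K^s$ shows that $\sum_{t,i}|Z_{t,i}|^2=O(N)$ for fixed $\varepsilon$. Hence $\bar X_0\to E$ and $\bar X_{l+1}=[A\ \ B]\bar Z_l+O(N^{-1/2})$, the error being a single boundary term. By convexity, the stationary objective of $\bar Z$ is at most $\Phi/N$ or $\Phi_1/N$, respectively. Along a subsequence attaining the limit inferior, extract a termwise limit. This limit is a stationary response, and Fatou's lemma proves (26).

For any stationary response, put $Y=V^{-1}Z$. The rows of the Smith form give

$$\sigma_jY_j=h_j+S_j,\qquad|Y_j|_2\le C|Z|_2,\qquad|S_j|_p\le C|GZ|_p,\tag{27}$$

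where $S_j$ is row $j$ of $U\begin{bmatrix}0\\GZ\end{bmatrix}$.

*Step 2: an unstable zero.* All series in (27) are analytic in the open unit disc. Differentiate $n-k$ times at $\omega$. The left side vanishes, while $h_j^{(n-k)}(\omega)\ne0$. Evaluation of a derivative at an interior point is bounded on $\ell^2$, so $|GZ|_2\ge c$. Thus $\phi_2\ge c\varepsilon$. A fixed stabilizing gain gives $\phi_2\le C\varepsilon$.

*Step 3: lower bounds for a marginal zero.* Substitute $\omega q$ for $q$, which preserves the sequence norms. Equation (27) becomes

$$(1-q)^n\tilde Y=(1-q)^{n-k}\tilde h+\tilde S.$$

Here $\tilde h$ is a polynomial row with $\tilde h(1)\ne0$, and $\tilde Y,\tilde S$ obey the bounds in (27).

Choose a smooth function $\psi$ on $[0,\infty)$ with $\psi(s)=s^{n-k}$ on $[0,1]$ and $\psi(s)=0$ for $s\ge2$. Multiply the coefficient of $q^l$ by $\psi(l/T)$ and sum over $l$. Summation by parts turns each factor $1-q$ into a forward difference of $\psi(l/T)$, up to sign. For large $T$:

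- the term containing $\tilde h$ has norm $(n-k)!\,T^{k-n}|\tilde h(1)|$;
- the term containing $\tilde Y$ has norm at most $CT^{1/2-n}|Z|_2$;
- the term containing $\tilde S$ has norm at most $CT^{1-1/p}|GZ|_p$.

Therefore

$$c\le T^{1/2-k}|Z|_2+T^{n-k+1-1/p}|GZ|_p.$$

One of the two terms is at least $c/2$, so

$$\phi_p\ge c\min\{\varepsilon^2T^{2k-1},\ \varepsilon T^{k-n-1+1/p}\}.$$

The choice $T=\varepsilon^{-1/(n+k-1/p)}$ makes these equal and gives

$$\phi_2\ge c\,\varepsilon^{4n/(2n+2k-1)},\qquad\phi_1\ge c\,\varepsilon^{(2n-1)/(n+k-1)}.\tag{28}$$

*Step 4: the upper bound without unstable zeros.* By partial fractions, the coefficient sequence of $h_j/\sigma_j$ is an exponentially decaying sequence plus one term $\omega^{-l}R(l)$ for each marginal pole. Here $R$ is a polynomial row of degree $k-1$.

Take a smooth cutoff $\psi_0$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Multiply each marginal term by $\psi_0(l/T)$, using $T=\varepsilon^{-1/(n+k-1/2)}$ for its own type. Call the resulting sequence $Y_j$. It is real, because conjugate poles have the same type. Put $\varrho_j=\sigma_jY_j-h_j$.

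The factor $(1-q/\omega)^n$ of $\sigma_j$ acts as an $n$th difference on $(\psi_0(l/T)-1)R(l)$. Since $n\ge k$, the result has $O(T)$ nonzero terms, each of size $O(T^{k-1-n})$. With sums running over all marginal terms,

$$|Y|_2^2\le C+C\sum T^{2k-1},\qquad|\varrho|_2\le C\sum T^{k-n-1/2}.\tag{29}$$

The sequence $Z'=V\begin{bmatrix}Y\\0\end{bmatrix}$ satisfies $\mathcal PZ'=\begin{bmatrix}E\\0\end{bmatrix}+U^{-1}\varrho$. Let $\varrho^x$ consist of the first $n_x$ rows of $U^{-1}\varrho$, and let $K$ stabilize $(A,B)$. Then

$$Z=Z'-\begin{bmatrix}I\\K\end{bmatrix}\big(I-q(A+BK)\big)^{-1}\varrho^x$$

is a stationary response with $|GZ|_2\le C|\varrho|_2$ and $|Z|_2\le C(|Y|_2+|\varrho|_2)$. By (29), $\phi_2\le C\varepsilon^\alpha$ in case (ii). In case (i) the sums are empty, and $\phi_2\le C\varepsilon^2$.

*Step 5: conclusion.* Combine these estimates with (26), Theorem 1 and Proposition 1. In cases (ii) and (iii) the exponents are below two, so the terms of order $\varepsilon^2$ are absorbed. Finally,

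$$4n(n+k-1)-(2n-1)(2n+2k-1)=2k-1>0,$$

which gives $\alpha'<\alpha$. ■

In particular, under Assumption 2, the critical scenarios give the exact first-order long-run cost per stage if and only if no unstable zero is excited.

## 5. Case studies

### 5.1. Double integrator example

Consider a sampled mass with position $x_{(1)}$ and velocity $x_{(2)}$, subject to velocity disturbances:

$$x_{(1)}^+=x_{(1)}+x_{(2)}+u/2,\qquad x_{(2)}^+=x_{(2)}+u+\varepsilon d.$$

The next position must be nonpositive, so $g=x_{(1)}+x_{(2)}+u/2$. The cost $\varphi=-g+|z|^2$ rewards operation on this bound.

Here $\lambda_t=1$, $p_t=0$, $H_t=2I$ and $b_t=0$, and the plant is controllable. We take $z^b=0$. The controls $-2,4,-4,4,\dots$ keep $g=-1$ with bounded states, and so define $z^1$. Assumption 1 therefore holds uniformly in $N$. Since $\kappa=0$, the excess cost is the entire cost of the uncertainty.

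We have $\det\mathcal P(q)=(1+q)/2$, so Assumption 2 holds. The unique formal response with $GZ=0$ has velocity component $1/(1+q)$. Hence $-1$ is an excited zero of type $(1,1)$. By Theorem 2, both the full tree and Algorithm 1 cost $\Theta(\varepsilon^{4/3})$ per stage on long horizons. Every feasible affine policy costs at least $c\varepsilon$ per stage.

For fixed $N$, the response with $GZ=0$ gives $\Phi=O(N^2\varepsilon^2)$. An expansion in $\varepsilon$ at a fixed horizon thus reports a second-order cost and misses the long-horizon order.

### 5.2. Nonminimum-phase example

The advantage over affine recourse also appears for zeros off the unit circle. For $1\le a\le2$, consider

$$x^+=-ax+u+\varepsilon d,\qquad u\ge0,\qquad\varphi=u+x^2+u^2.$$

At stage zero, omit the constraint and the linear cost term. Then $b_t=0$, and the controls $1/(1+a),1,1,\dots$ define $z^1$. Assumptions 1 and 2 hold with $L$ independent of $a$.

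Let $a>1$. A stationary response with control series $Z^u$ satisfies $(1+aq)X=1+qZ^u$, so $Z^u(-1/a)=a$. It follows that

$$|Z^u|_1\ge a,\qquad|Z^u|_2\ge\sqrt{a^2-1}.$$

The feedback $u=(a-1/a)x$ attains the second bound. Now fix $r$, let $N\to\infty$, and then let $\varepsilon\to0$. By Theorem 1 and (26), the limit points of $\Delta^*/(N\varepsilon)$ lie between $c\sqrt{a^2-1}$ and $C\sqrt{a^2-1}$. By Proposition 1, those for affine policies are at least $c$. The constants do not depend on $a$, so the ratio between the two costs is unbounded as $a\downarrow1$.

For $a=1$, the exponent $4/3$ can be checked independently with the reflecting-barrier solution of singular control [5]. Set $w_0=(3\varepsilon^2/4)^{1/3}$, and let $\mathcal V$ be an even function with $\mathcal V''(w)=2(w_0^2-w^2)_+/\varepsilon^2$. Then $|\mathcal V'|\le1$, with equality for $|w|\ge w_0$. For $w=u-x$, Taylor's theorem gives

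$$u+\mathbb E\big[(x^+)^2+\mathcal V(x^+)\big]-\mathcal V(x)=\big[u+\mathcal V(w)-\mathcal V(x)\big]+\max\{w^2,w_0^2\}+O(\varepsilon w_0).$$

The bracket on the right is nonnegative for every $u\ge0$. It vanishes for the policy $u=(x-w_0)_+$, which keeps $|w|\le w_0+O(\varepsilon)$ and $u=O(\varepsilon)$. Summing over the stages shows that the optimal long-run cost per stage is

$$(3/4)^{2/3}\varepsilon^{4/3}+O(\varepsilon^{5/3}).$$

## 6. Conclusion

Near a uniformly regular nominal solution, and for small independent zero-mean disturbances, one cone program determines the excess cost of ideal multistage NMPC up to constant factors and $O(\varepsilon^2)$ per stage. Critical scenarios, sensitivities and one adaptive back-off attain this cost while satisfying all constraints on the full tree. At a steady state with right-invertible active constraints, the excited zeros determine its order. They also identify linear plants for which affine recourse has the wrong order.

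The constants in Theorem 1 are not sharp, and the tuning constant supplied by its proof is conservative. The analysis does not cover weakly active constraints or persistent parameter errors. Determining the exact leading constant for general plants remains open.
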